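# Limits of Time-Scale Separation in Control Allocation with Bounded Inputs and State-Independent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underactuated vehicles are often controlled by allocating an attitude command together with the real actuators. Cherenson and Panagou bound the tracking error of such a scheme by $O(\epsilon)$, where $\epsilon$ is the ratio of the time scales. We determine how far $\epsilon$ can be reduced when the inputs are bounded. Our plants have relative degree $d\ge2$ and need the virtual input. Their force depends only on attitude and input, and their moment only on the input. For each tame (o-minimal) cost formula that involves neither state nor time, we construct one smooth, arbitrarily slow reference that defeats every choice of weights. As $\epsilon\to0$, the initial fast states from which the allocation stays feasible shrink to volume zero, even if the weights are retuned for this reference and for each $\epsilon$. A smooth allocator that handles all references of rate $v$ from a fixed ball of initial states needs $\epsilon\ge cv$. For $d=2$ and plants with a regular trim, this threshold is attained, and one angular-rate term in the cost removes it.

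## I. Introduction

A quadplane, or a multirotor with a pusher propeller, produces only a limited set of forces at a given attitude. To reach other forces it must rotate. A common design treats the attitude command as one more actuator and lets a single optimization choose it along with the real inputs [2]. The design presumes that attitude settles much faster than position.

Cherenson and Panagou [1] analyze this design for non-affine systems, building on the adaptive allocation of [3]. Their Theorem 1 gives tracking error $O(\epsilon)$ for all small $\epsilon$. Its proof assumes the regularity needed for Tikhonov's theorem, and their surjectivity hypothesis cannot hold on a compact input set. This leaves open whether the conclusion survives actuator limits, at least for slow references and after retuning the cost.

High gain is known to shrink regions of attraction [4], and a double integrator under saturated linear feedback is not input-to-state stable [5]. Those results concern particular feedback laws. Recent work on allocation identifies minimum-cost attitudes [6] and obstructions at propeller reversals [7]. The closest idea to ours is that weak inputs can steer a volume-preserving flow [8], [9]. There, the input is chosen for a given vector field and initial state. We need one input that works for all weights and most initial states. In addition, our closed loop does not preserve volume, and its gains may be arbitrarily large.

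We consider the plants and tame, state-independent, time-invariant allocators of Section III. Our contributions are:

1. We construct a single smooth reference on which, as $\epsilon\to0$, no tuning makes the error vanish while keeping the fast state within a fixed bound, except from initial sets of vanishing volume (Theorem 1). Allocators that enforce their constraints exactly break down in finite time.
2. For smooth exact allocators and references of rate $v\ge C\epsilon$, we bound the volume of the initial states that remain feasible by $C\epsilon^{d-1}/v$ (Theorem 2).
3. For $d=2$ and a regular trim, we attain the threshold $\epsilon\asymp v$. We also recover $O(\epsilon)$ tracking for all small $\epsilon$ and slow references by letting the cost depend on the angular rate (Theorem 3).

## II. Preliminaries

We write $|E|$ for outer Lebesgue measure and $\mathbb T=\mathbb R/\mathbb Z$. Positive constants $c,C$ may change from line to line, but never depend on $\epsilon$ or on the weights.

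A function is *tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [10], [11]. This class contains polynomials, $\exp$, $\log$, and analytic functions restricted to compact boxes. It is closed under composition, case distinctions and suprema, and minimizers can be selected tamely. A family $f_\alpha$ with finitely many real parameters is tame if $(\alpha,y)\mapsto f_\alpha(y)$ is tame.

A uniformly bounded tame family $f_\alpha:\mathbb R^n\to\mathbb R$ has three properties.

**(P1)** Its variation along coordinate lines is uniformly bounded. Indeed, the number of intervals of monotonicity is uniformly bounded [11, Ch. 3].

**(P2)** Let $\operatorname{osc}_b f(y)$ be the oscillation of $f$ on the cube of half-side $b$ about $y$. For bounded $Q$, we have $\int_Q\operatorname{osc}_b f_\alpha\le Cb$ for all $\alpha$ and $b>0$.

To see this, let $f^i$ be the supremum of $f_\alpha$ over shifts of at most $b$ in the first $i$ coordinates. These functions form a tame family in $(\alpha,b)$. The difference $f^i-f^{i-1}$ is at most the variation of $f^{i-1}$ on a segment of length $2b$ in direction $i$. By (P1), its integral along each line in that direction is at most $Cb$. Sum over $i$, and repeat for $-f_\alpha$.

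**(P3)** For independent random points $X_1,\dots,X_L$ with $L\ge2$,
$$\mathbb E\sup_\alpha\Big|\frac1L\sum_i\big(f_\alpha(X_i)-\mathbb Ef_\alpha(X_i)\big)\Big|\le C\sqrt{\frac{\log L}{L}}.$$
This is the Vapnik–Chervonenkis inequality for the superlevel sets, which form a VC class [11, Ch. 5]. Its proof by symmetrization needs only independence [12, Secs. 2.3, 2.6].

We also use the following case of the theory of Bouchut [13] and Ambrosio [14].

**(P4)** Let $d\ge2$, and let $f$ be bounded and belong to $L^1([0,T];BV(\mathbb R^n))$. The equation $z_1^{(d)}=f(t,z_1)$ has a volume-preserving flow on $\mathbb R^{dn}$, unique up to null sets. If such fields $f_j$ are uniformly bounded and converge to $f$ in $L^1$, their trajectories converge in $C([0,T])$, locally in measure with respect to the initial state.

## III. Problem Formulation

Consider the following subclass of the systems in [1]:
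$$x_1^{(d)}=\tau_x(z_1,u),\qquad z_1^{(d)}=\tau_z(u),\qquad u\in\mathcal U,\quad d\ge2.\tag{1}$$
The slow state $x=(x_1,\dots,x_d)$ and fast state $z=(z_1,\dots,z_d)$ collect the derivatives of $x_1\in\mathbb R^{n_x}$ and $z_1\in\mathbb R^{n_z}$. The maps $\tau_x,\tau_z$ are real analytic and need not be affine. The input set $\mathcal U$ and the set $\Theta$ of attitude commands $\vartheta$ are compact polytopes. This class contains Example 1 of [1]. It excludes airspeed-dependent aerodynamics.

Fix gains such that $\lambda^d+k_d\lambda^{d-1}+\dots+k_1$ is Hurwitz. Let $r$ be the $d$-th derivative of the position reference and let $e=x-x^r$. Define
$$Ke=\sum_j k_je_j,\qquad p=r-Ke,\qquad s=\sum_j\frac{k_j}{k_1}\epsilon^{j-1}z_j,\qquad 0<\epsilon\le1.$$

We give the controller of [1] an exact model, and we start its predictor error, parameter error and optimality residual at zero. These quantities obey homogeneous equations and remain zero. The controller then follows a solution of
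$$\min_{(u,\vartheta)\in\mathcal U\times\Theta}J\quad\text{s.t.}\quad \tau_x(\vartheta,u)=p,\qquad \tau_z(u)=k_1\epsilon^{-d}(\vartheta-s).\tag{2}$$
We always take $e(0)=0$. The error obeys the exponentially stable equation
$$e_1^{(d)}+Ke=\Delta,\qquad \Delta:=\tau_x(z_1,u)-p.\tag{3}$$
If $J$ depends only on $(u,\vartheta)$, the state enters (2) only through $(s,p)$.

**Definition 1.** An *allocator* is a map $u=\kappa(s,p)$ from a set $\mathcal O$ into $\mathcal U$. It is *exact* if its values satisfy the constraints in (2) for some $\vartheta\in\Theta$. It is *smooth* if $\mathcal O$ is open and $\kappa$ is $C^1$. A *design* is a tame family $\kappa_w$ of allocators. Closed-loop solutions are absolutely continuous and keep $(s,p)$ in $\mathcal O$.

Minimizing any tame cost $J_w(u,\vartheta)$ in (2), with a tame tie-breaking rule, gives a design. We count $\epsilon$ among the parameters $w$, which need not be bounded. The quadratic cost with logarithmic barriers in [1, Sec. VI] is an example when its pitch set-point is constant. Slack variables and saturated cascades also give designs. Solvers that choose among several local minimizers according to their history are not covered; the convexity assumption of [1] rules these out.

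The next assumption says that the virtual input is needed.

**Assumption 1.** There are a smooth loop $\gamma_0:\mathbb T\to\mathbb R^{n_x}$ and $\eta_0>0$ such that, for every $z_1$, some point of $\gamma_0$ lies farther than $2\eta_0$ from the convex hull $\operatorname{co}\tau_x(z_1,\mathcal U)$.

Fix a compact neighborhood $\mathcal P$ of this loop. A *reference of rate $v$* is a $v$-Lipschitz map $r:[0,\infty)\to\mathcal P$.

**Problem 1.** Determine how small $\epsilon$ can be if, after tuning $w$, slow references must be tracked from a fixed ball of initial fast states.

## IV. Method

### 1) Reduced System

The second constraint in (2) reads $\vartheta=s+\epsilon^d\tau_z(u)/k_1$. Since the moment is bounded, it ties the command to the present attitude.

Fix a design and a bound $B$ on the fast state. Let $F_w(s,p)=\tau_z(\kappa_w(s,p))$ where this is defined and $\|s\|\le B+1$, and let $F_w=0$ elsewhere. For small $\epsilon$ and $e$, the fast state formally obeys
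$$z_1^{(d)}=F_w(z_1,r(t)).\tag{4}$$
By (P1) and (P4), this equation has a volume-preserving flow.

We use references $r=\gamma(\phi(t))$, where $\gamma$ is a loop within $\eta_0$ of $\gamma_0$. Accurate tracking will confine $(z,\phi)$ to the compact set
$$\mathcal K=\{(z,\phi):\|z\|\le B,\ \operatorname{dist}(\gamma(\phi),\operatorname{co}\tau_x(z_1,\mathcal U))\le\eta_0\}.\tag{5}$$
By Assumption 1, $\mathcal K$ contains no circle $\{z\}\times\mathbb T$.

### 2) Path of the Reference

The passage to (4) needs proof, because large weights can amplify the rate information in $s-z_1$ and $p-r$. In particular, $\gamma$ must not run along a switching surface of any member of the design.

Let $F_i^+$ and $F_i^-$ be the supremum and infimum of the $i$-th component of $F_w(s,p')$ over $\|p'-p\|_\infty\le\eta$. Set
$$G_{w,\eta}=\sum_i(F_i^+-F_i^-),\qquad \mu_\gamma(\eta)=\sup_w\int_{\mathbb T}\int G_{w,\eta}(s,\gamma(\phi))\,ds\,d\phi.$$
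Call $\gamma$ *generic* if $\mu_\gamma(\eta)\to0$ as $\eta\to0$ for every integer $B$.

### 3) Timing of the Reference

Fix $k\ge1$ and $\nu\in(0,1]$. A phase $\phi\in C^k$ is *admissible* if $|\dot\phi-\nu|<\nu/2$ and $|\phi^{(j)}|<\nu$ for $2\le j\le k$.

For each integer $T\ge1$, consider the smooth admissible phases on $[0,T]$ with $\dot\phi=\nu$ near both ends. Choose a countable subset that is dense in the uniform norm. Concatenate all these pieces, inserting stretches of speed $\nu$ to match phases modulo one. The result is a smooth admissible phase $\phi^*$ on $[0,\infty)$, which depends only on $k$ and $\nu$.

### 4) A Cost with Rate Look-Ahead

For the positive results we take $d=2$ and require some actuator margin about a trim attitude $h(p)$.

**Assumption 2 (regular trim).** There are $\bar m>0$ and analytic maps $h(p)$ and $U(p,q,m)$ such that, on a neighborhood of $\mathcal P\times[-2\bar m,2\bar m]^{n_z}\times[-\bar m,\bar m]^{n_z}$,
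$$U\in\mathcal U,\qquad h(p)+q\in\Theta,\qquad \tau_x(h(p)+q,U)=p,\qquad \tau_z(U)=m.$$

Let $a=k_2/k_1$ and $\ell\ge\epsilon$. On the pairs $(u,\vartheta)=(U,h+q)$ with $\|m\|_\infty<\bar m$, define
$$J=\frac{k_1}{2\epsilon^2\ell^2}\big\|\vartheta+a(\ell-\epsilon)z_2-h(\tau_x(\vartheta,u))\big\|^2-\sum_i\log\big(\bar m^2-\tau_{z,i}(u)^2\big),\tag{6}$$
and set $J=\infty$ elsewhere. For $\ell=\epsilon$ this cost is state-independent. For $\ell>\epsilon$ it uses the rate $z_2$.

Suppose $p$ is near $\mathcal P$, $\|s-h(p)\|_\infty<\bar m$ and $\epsilon^2\le k_1$. The feasible points of finite cost are then parameterized by $m=\tau_z(u)$, and (6) is strictly convex in $m$. With $y=z_1+a\ell z_2-h(p)$, the minimizer is
$$m_i=-\Phi(y_i/\ell^2),\qquad \Phi^{-1}(m)=\frac{\epsilon^2m}{k_1\ell^2}+\frac{2m}{\bar m^2-m^2}.\tag{7}$$
For $\ell=\epsilon$, this defines a design of smooth exact allocators.

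## V. Theoretical Arguments

We first show that an exact allocator has error $O(\epsilon)$ whenever its solution persists. Existence of the solution is therefore the real issue.

**Lemma 1.** *There are $B_0,C_0$ such that, if the constraints in (2) hold along a trajectory on an interval of length at least one, then on that interval*
$$\|z\|\le B_0,\qquad \|z_1-\vartheta\|+\|\Delta\|\le C_0\epsilon.$$
*If the interval starts at zero, then also $\|e\|+\|\dot e\|\le C\epsilon$.*

*Proof.* The second constraint bounds $s$. On a unit interval, write $z_1$ as a Taylor polynomial $P$ of degree less than $d$ plus a remainder. The remainder and its first $d$ derivatives are bounded, because $\tau_z$ is. Hence $\sum_j(k_j/k_1)\epsilon^{j-1}P^{(j-1)}$ is bounded. This operator is unipotent on polynomials of degree less than $d$, and its inverse is bounded uniformly for $\epsilon\le1$. Thus $z$ is bounded and $z_1-\vartheta=O(\epsilon)$. Finally, $\Delta=\tau_x(z_1,u)-\tau_x(\vartheta,u)$, and (3) is stable. ∎

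**Lemma 2.** *For every design, generic loops are dense in $C^\infty(\mathbb T,\mathbb R^{n_x})$.*

*Proof.* By Baire's theorem, it suffices to show that $\{\gamma:\mu_\gamma(0+)<\delta\}$ is open and dense for each $B$ and $\delta>0$. It is open because $\|\gamma'-\gamma\|_\infty\le\eta/2$ implies $\mu_{\gamma'}(\eta/2)\le\mu_\gamma(\eta)$.

For density, divide $\mathbb T$ into $L$ equal arcs. Take smooth bumps $\chi_i$ supported on these arcs and equal to one except within $L^{-2}$ of their ends. Let $\gamma'=\gamma+\sum_i\chi_iY_i$, where the $Y_i$ are independent and uniform in a ball of radius $b$.

For $t\in[L^{-2},L^{-1}-L^{-2}]$, the points $X_i=\gamma'(t+i/L)$ are independent and have bounded densities. By (P2) in the variable $p$, we have $\mathbb EG_{w,\eta}(s,X_i)\le C_b\eta$. Apply (P3) to the family indexed by $(w,\eta,s)$, and integrate over $s$ and $t$. The omitted values of $t$ contribute $O(1/L)$, so
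$$\mathbb E\mu_{\gamma'}(\eta)\le C\sqrt{\log L/L}+C_b\eta.$$
Choose $L$ large, then $b$ so small that $\gamma'$ lies in the prescribed neighborhood of $\gamma$, and then $\eta$ small. Some realization has $\mu_{\gamma'}(\eta)<\delta$. ∎

The next lemma justifies (4) uniformly in the weights. It adapts the logarithmic estimates of Crippa and De Lellis [15]. The gain of a square root for second-order equations is an idea used by Champagnat and Jabin [16].

**Lemma 3.** *Let $r=\gamma\circ\phi^*$ with $\gamma$ generic. Fix an integer $B$ and $T,\delta>0$. For all small $\eta$ and every $w$, there is an exceptional set of volume at most $\delta$ with the following property. Suppose $\tilde z(0)$ lies outside it, $\|\tilde z(0)\|\le B$, and*
$$\tilde z_1^{(d)}=F_w(s(t),p(t)),\qquad \|s-\tilde z_1\|\le\eta,\qquad \|p-r\|\le\eta\quad\text{on }[0,T].$$
*Then $\tilde z$ stays within $\delta$ of the trajectory $z$ of (4) with the same initial state.*

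*Proof.* Put $\beta=\eta+\sqrt{\mu_\gamma(\eta)}$ and $\Lambda=\log(1/\beta)$, so that $\beta\to0$ as $\eta\to0$. Taking oscillations in $s$ only, define
$$g=\sup_{b\ge\beta}\frac1b\sum_{i,\pm}\operatorname{osc}_bF_i^\pm.$$
Radii $b\ge1$ contribute a bounded amount. Summing (P2) over the dyadic radii between $\beta$ and $1$ gives $\int_Qg(s,p)\,ds\le C\Lambda$ for bounded $Q$, uniformly in $p$ and $w$.

Let $Y=\|\tilde z_1-z_1\|+\beta$. Each component of $F_w(s,p)$ lies between $F_i^-(s,r)$ and $F_i^+(s,r)$, and $\|s-z_1\|\le Y$. Therefore
$$\|\tilde z_1^{(d)}-z_1^{(d)}\|\le G_{w,\eta}(z_1,r)+g(z_1,r)\,Y.\tag{8}$$

The flow of (4) preserves volume and keeps the initial ball in a fixed bounded set up to time $T$. Also $\dot\phi^*\ge\nu/2$. The integrals of $G_{w,\eta}(z_1,r)$ and $g(z_1,r)$ over time and initial state are thus at most $C\beta^2$ and $C\Lambda$. By Markov's inequality, outside a set of volume $C(\beta+\Lambda^{-1/2})$,
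$$\int_0^TG_{w,\eta}\,dt\le\beta,\qquad \int_0^Tg\,dt\le\Lambda^{3/2}.$$

Since $d\ge2$, integrating (8) gives $Y(t)\le C\beta+C\int_0^t(t-t')gY\,dt'$. Hence $Y\le\bar Y$, where $\ddot{\bar Y}=Cg\bar Y$, $\bar Y(0)=C\beta$ and $\dot{\bar Y}(0)=0$.

The ratio $R=\dot{\bar Y}/\bar Y\ge0$ satisfies $\dot R+R^2=Cg$. Thus $\int R^2\le C\Lambda^{3/2}$, and Cauchy–Schwarz gives $\int R\le C\Lambda^{3/4}$. Returning to (8),
$$\sup_{[0,T]}\|\tilde z-z\|\le Ce^{-\Lambda}\big(1+\Lambda^{3/2}e^{C\Lambda^{3/4}}\big),$$
which tends to zero with $\eta$. ∎

We next show that the one phase $\phi^*$ defeats every undamped feedback.

**Lemma 4.** *Let $F$ be bounded and belong to $L^1(\mathbb T;BV(\mathbb R^{n_z}))$. Let $\mathcal K$ be compact and contain no circle $\{z\}\times\mathbb T$. For almost every initial state of $z_1^{(d)}=F(z_1,\phi^*(t))$, the pair $(z,\phi^*)$ leaves $\mathcal K$.*

*Proof.* A *segment* is an admissible phase on a compact interval. Its jet is
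$$\xi=(\xi_0,\dots,\xi_k)=(\phi\bmod1,\dot\phi,\dots,\phi^{(k)}).$$
Segments with matching end jets can be concatenated. A *cycle* is a segment that starts and ends at $\xi^\circ=(0,\nu,0,\dots,0)$.

Let $A(\sigma)$ be the set of initial states that remain in $\mathcal K$ along the segment $\sigma$. The flow preserves volume, so extending $\sigma$ at either end cannot increase $|A(\sigma)|$. Let $\lambda$ be the infimum of $|A(\sigma)|$ over cycles. We show that $\lambda=0$.

*Step 1: a density that survives every cycle.* Choose cycles $\sigma_j$ with $|A(\sigma_j)|\to\lambda$. Push the indicator of $A(\sigma_j)$ forward to the end of $\sigma_j$. The resulting densities take values in $[0,1]$ and have a common compact support. A subsequence converges weak-* to a density $\rho$ of mass $\lambda$. For each cycle $\sigma$,
$$\int_{A(\sigma)}\rho=\lim_j|A(\sigma_j\sigma)|\ge\lambda.$$
Thus $\rho$ vanishes almost everywhere outside $A(\sigma)$.

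*Step 2: its image depends only on the final jet.* Let $\sigma$ run from $\xi^\circ$ to $\xi$, and let $\sigma'$ run from $\xi$ to $\xi^\circ$. The image of $\rho$ along $\sigma$ has mass $\lambda$, is at most one, and vanishes outside $A(\sigma'\sigma_j)$. These sets have volume at most $|A(\sigma_j)|\to\lambda$. The image is therefore the $L^1$ limit of their indicators, and does not depend on $\sigma$. Denote it by $\rho_\xi$.

Let $\Xi$ be the product of $\mathbb T$ with a small open box about $(\nu,0,\dots,0)$. Every $\xi\in\Xi$ lies on a cycle obtained by adding a small cut-off polynomial to $\nu t$. Locally, this cycle and the time at which it reaches $\xi$ depend continuously on $\xi$.

If admissible phases converge uniformly, the fields $F(\cdot,\phi(t))$ converge in $L^1$. This follows by approximating $F$ with continuous functions and using $\dot\phi\ge\nu/2$. By (P4), $\rho_\xi$ is therefore weak-* continuous on $\Xi$.

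*Step 3: it does not depend on the jet either.* For a test function $\psi(z)$, set
$$I(\xi)=\int\psi\,\rho_\xi\,dz,\qquad H(\xi)=\int\nabla\psi\cdot\big(z_2,\dots,z_d,F(z_1,\xi_0)\big)\rho_\xi\,dz.$$
Then $I$ is continuous, and $H$ is bounded and measurable. By Step 2, $\frac{d}{dt}I(\xi(t))=H(\xi(t))$ almost everywhere along each segment with jets in $\Xi$. Applying this to polynomial phases with $\phi^{(k+1)}=b$ gives
$$\sum_{j<k}\xi_{j+1}\,\partial_{\xi_j}I+b\,\partial_{\xi_k}I=H\tag{9}$$
in distributions on $\Xi$, for every real $b$. Hence $\partial_{\xi_k}I=0$ for every $\psi$, and $\rho_\xi$ is independent of $\xi_k$.

Suppose $\rho_\xi$ is independent of $\xi_j$ for some $j\ge1$. Then so are $I$ and $H$, and differentiating (9) in $\xi_j$ gives $\partial_{\xi_{j-1}}I=0$. By induction, $\rho_\xi=\rho$ throughout $\Xi$.

Consequently, for almost every $z$ with $\rho(z)>0$, we have $(z,\phi)\in\mathcal K$ for all rational $\phi$. Since $\mathcal K$ is closed and contains no circle, there is no such $z$. Thus $\lambda=0$.

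*Step 4: passage to $\phi^*$.* Take a cycle with $|A(\sigma)|$ small. Extend it at both ends with speed $\nu$ to an integer length. Mollification shows that it is a uniform limit of pieces of $\phi^*$. By (P4) and the closedness of $\mathcal K$, the volume $|A(\cdot)|$ is upper semicontinuous under such limits. Thus $\phi^*$ contains pieces with arbitrarily small $|A|$, and $|A(\phi^*|_{[0,T]})|\to0$ as $T\to\infty$. ∎

**Theorem 1.** *Let Assumption 1 hold. Fix a design, an integer $k\ge1$ and $v>0$. There is a smooth reference $r:[0,\infty)\to\mathcal P$, with $\|r^{(j)}\|\le v$ for $1\le j\le k$, that has the following property.*

*For all $B,\delta>0$ there are $\eta>0$ and $T\ge1$ such that, for every $\epsilon\le\eta$ and every $w$,*
$$\big|\{z(0):\text{some solution has }\|z\|\le B\text{ and }\|e\|\le\eta\text{ on }[0,T]\}\big|\le\delta.$$

*Proof.* By Lemma 2, choose a generic loop $\gamma$ in $\mathcal P$ within $\eta_0$ of $\gamma_0$. Set $r=\gamma\circ\phi^*$. The derivative bounds hold for small $\nu$. We may assume that $B$ is an integer.

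If the claim fails, there are $\epsilon_j\le\eta_j\to0$, $T_j\to\infty$ and $w_j$ for which the displayed sets $S_j$ have $|S_j|>\delta$.

The functions $F_{w_j}(s,\gamma(\phi))$ are bounded and have a common compact support. Their translations are equicontinuous in $L^1$, in $s$ by (P2) and in $\phi$ by genericity. By the Kolmogorov–Riesz theorem, a subsequence converges in $L^1$ to some $F$. By (P1) and lower semicontinuity of variation, $F$ satisfies the hypotheses of Lemma 4. For this $F$ and the set (5), choose $T$ with $|A(\phi^*|_{[0,T]})|<\delta$.

Consider the solutions that define $S_j$. Averaging $\dot e_d=\tau_x(z_1,u)-r$ over $[t,t+\sqrt{\eta_j}]$ gives
$$\operatorname{dist}\big(r(t),\operatorname{co}\tau_x(z_1(t),\mathcal U)\big)\le C\sqrt{\eta_j}.$$
For large $j$, these solutions therefore stay in $\mathcal K$ up to time $T$. They also satisfy $\|s-z_1\|+\|p-r\|\le C\eta_j$.

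By Lemma 3 and (P4), outside initial sets of vanishing volume, they are uniformly $o(1)$-close to the trajectories of $F$. Since $\mathcal K$ is closed,
$$\limsup_j|S_j|\le|A(\phi^*|_{[0,T]})|<\delta,$$
a contradiction. ∎

**Corollary 1.** *For this reference and each $\delta>0$, there are $T,\epsilon_0$ with the following property. For $\epsilon\le\epsilon_0$ and every exact allocator of the design, the initial fast states from which a solution exists on $[0,T]$ have volume at most $\delta$.*

*Proof.* By Lemma 1, such a solution has $\|z\|\le B_0$ and $\|e\|\le C\epsilon$. Apply Theorem 1. ∎

For these plants and costs, the conclusion of [1, Theorem 1] thus fails on every fixed open set of initial fast states, however the weights depend on $\epsilon$.

We now quantify how large $\epsilon$ must be. From here on, constants are also independent of $v$ and $\ell$. Let $\mathcal G_v$ be the set of $z(0)$ from which the solution exists for all time, for every reference of rate $v$ with $r(0)=\gamma_0(0)$. The next proof uses a weighted form of the flux argument in [9].

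**Theorem 2.** *Let Assumption 1 hold. For each design there is $C$ such that, whenever $C\epsilon\le v\le1$, every smooth exact allocator of the design satisfies*
$$|\mathcal G_v|\le C\epsilon^{d-1}/v.$$

*Proof.* Let $\nu=v/(2\max\|\gamma_0'\|)$. Drive the fast subsystem directly with $p=\gamma_0(\phi)$, where $\dot\phi\in[-\nu,\nu]$ is piecewise constant. Let $\mathcal S$ be the set of $(z,\phi)$ from which every such driven solution is global.

This set is forward invariant. It is measurable, because failure by a given time with a given number of switches is the projection of a closed set. Take $C$ large, so that $\epsilon$ is small. Lemma 1 then places $\mathcal S$ in the set (5), with $B=B_0$ and $\gamma=\gamma_0$.

We claim that $\mathcal G_v\times\{0\}\subset\mathcal S$. Follow a driven solution from such a point on the maximal interval $[0,t_1)$ where it exists with $\|\Delta\|<2C_0\epsilon$. Solve (3) and put $r=\gamma_0(\phi)+Ke$. Since $\|e\|+\|\dot e\|=O(\epsilon)$, this reference has rate $v$.

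If $t_1<\infty$, extend $r$ by a constant. Its closed-loop solution is global and agrees with the driven solution before $t_1$. By Lemma 1 it has $\|\Delta\|\le C_0\epsilon$. The driven solution therefore continues past $t_1$ with $\|\Delta\|<2C_0\epsilon$, a contradiction. This proves the claim.

On $\mathcal S$, the divergence of the driven vector field is
$$\frac{k_d}{k_1}\epsilon^{d-1}\sum_i\frac{\partial F_{w,i}}{\partial s_i}.$$
By (P1), the integral of its absolute value over each slice $\mathcal S_\phi$ is at most $D=C\epsilon^{d-1}$. Let $\Psi_t^\pm$ be the flows with $\dot\phi=\pm\nu$. Liouville's formula and forward invariance give
$$\int_{\mathcal S_\phi}|\det\nabla\Psi_t^\pm-1|\,dz\le Dt.\tag{10}$$

Choose a smooth $\chi(z_1,\phi)\ge0$ that vanishes exactly where the distance in (5) is at most $\eta_0$. By Assumption 1, $\int_0^1\chi\,d\phi>0$ for every $z_1$. The function
$$\psi(z_1,\phi)=\frac12\left(1+\phi-\frac{\int_0^\phi\chi}{\int_0^1\chi}\right)$$
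is smooth and periodic in $\phi$, takes values in $[0,1]$, and has $\partial_\phi\psi=1/2$ on $\mathcal S$.

The two flows give values of $z_1$ that differ by $O(t^2)$. Hence $\psi\circ\Psi_t^+-\psi\circ\Psi_t^-=\nu t+O(t^2)$ uniformly on $\mathcal S$. By invariance and (10),
$$|\mathcal S|\ge\int_{\Psi_t^+\mathcal S}\psi+\int_{\Psi_t^-\mathcal S}(1-\psi)\ge\big(1+\nu t-O(t^2)\big)|\mathcal S|-2Dt.$$
Letting $t\to0$ gives $|\mathcal S|\le2D/\nu$. By (10) again, $|\mathcal S_\phi|\ge|\mathcal S_0|-D/\nu$ for each $\phi$. Therefore $|\mathcal G_v|\le|\mathcal S_0|\le3D/\nu$. ∎

We turn to the matching construction.

**Theorem 3.** *Let $d=2$ and let Assumption 2 hold. There are $c,C,\ell_0,b_0>0$ such that the following holds for $0<\epsilon\le\ell\le\ell_0$. For every reference of rate $v\le c\ell$ and every $z(0)$ within $b_0$ of $(h(r(0)),0)$, the allocation (2) with cost (6) has a global closed-loop solution, and*
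$$\sup_{t\ge0}\|e\|\le C\epsilon,\qquad \limsup_{t\to\infty}\|e\|\le C\epsilon\ell.$$

*Proof.* The function $\Phi$ in (7) is odd and satisfies $|\Phi|<\bar m$ and $0<\Phi'\le\bar m^2/2$. There is $c_1>0$, independent of $\epsilon/\ell$, with $\Phi'\ge c_1$ on $[-1,1]$. Hence $|\Phi|\ge c_1$ outside that interval.

For one component, put $Y=y_i/\ell^2$ and $\Omega=z_{2,i}/\ell$. In the time $t/\ell$,
$$\dot Y=\Omega-a\Phi(Y)+b,\qquad \dot\Omega=-\Phi(Y),\qquad b=-\frac1\ell\frac{d}{dt}h_i(p).$$
Let $\sigma=\Omega/(1+\Omega^2)$. We add a cross term to the usual energy of a saturated double integrator:
$$W=\frac{\Omega^2}2+\int_0^Y\Phi-c_2\sigma\Phi(Y).$$
Its derivative is
$$\dot W=-(a-c_2\sigma')\Phi^2-c_2\Phi'\sigma(\Omega-a\Phi)+(\Phi-c_2\sigma\Phi')b.$$
We have $\sigma'\le1$ and $\sigma^2\le\sigma\Omega$, so $a\sigma\Phi\le(\sigma\Omega+a^2\Phi^2)/2$. For small fixed $c_2>0$, this gives
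$$\dot W\le-\frac a2\Phi^2-\frac{c_2}2\Phi'\frac{\Omega^2}{1+\Omega^2}+C|b|.$$
If $|b|$ is below a fixed threshold, then $\dot W\le-c_3<0$ outside the square $|Y|,|\Omega|\le1$.

Follow the solution while $\|y\|,\|z_2\|<\beta$ and $p$ lies in a fixed small neighborhood of $\mathcal P$. For small $\beta$ and $\ell_0$, formula (7) applies, and
$$\|\Delta\|\le C\|z_1-\vartheta\|\le C\epsilon(\|z_2\|+\epsilon).\tag{11}$$
By (3), $\|e\|+\|\dot e\|\le C\epsilon(\beta+\epsilon)$. Thus $p$ stays well inside its neighborhood, and $|b|\le C(v/\ell+\beta+\ell_0)$. Choose $c$, $\beta$ and $\ell_0$ so that this is below the threshold.

Then $W\le\max(W(0),W_0)$, where $W_0$ bounds $W$ on the square. Since
$$\tfrac12\Omega^2+c_1|Y|-C\le W\le\tfrac12\Omega^2+\bar m|Y|+C,$$
we obtain $\|z_2\|^2+\|y\|\le C(b_0+\ell_0^2)$. Taking $b_0$ and $\ell_0$ small keeps $\|y\|$ and $\|z_2\|$ below $\beta/2$. The solution is therefore global, with $\|e\|\le C\epsilon$.

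After a finite time, $W\le W_0$ in every component, so $\|z_2\|\le C\ell$. The ultimate bound follows from (11) and (3). ∎

With $\ell=\ell_0$ fixed, Theorem 3 gives $O(\epsilon)$ tracking for all small $\epsilon$. This includes the reference of Theorem 1 when $v\le c\ell_0$. Under Assumption 2, the failure on that reference is therefore caused by the state-independent cost.

The next corollary answers Problem 1 for smooth exact allocators.

**Corollary 2.** *Let Assumption 1 hold, and fix a design and a ball of initial fast states. If a smooth exact allocator of the design has this ball inside $\mathcal G_v$, with $v\le1$, then $\epsilon\ge cv$.*

*If also $d=2$ and Assumption 2 holds, the state-independent cost (6) with $\ell=\epsilon=Cv$ has a fixed ball inside $\mathcal G_v$ for all small $v$.*

*Proof.* By Theorem 2, either $v<C\epsilon$ or the volume of the ball is at most $C\epsilon^{d-1}/v\le C\epsilon/v$. The second statement is Theorem 3. ∎

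## VI. Case Study

Consider the planar quadrotor with a pusher from [1, Example 1], with $\mathcal U=[0,1]^3$, $\Theta=[-\pi/2,\pi/2]$ and pitch $z_1=\theta$. Identifying the plane with $\mathbb C$, its equations become
$$1+i\tau_x=e^{i\theta}(u_1+u_2+iu_3),\qquad \tau_z=u_1-u_2.$$

The attainable forces at each pitch form a rectangle. Modulo $2\pi$, the horizontal command $p=1$ requires $\theta\in[0,\pi/4]$, while $p=-1$ requires $\theta\in[-\pi/2,-\pi/4]$. By compactness, Assumption 1 holds with $\gamma_0(\phi)=\sin2\pi\phi$.

Take $\mathcal P=[-1.1,1.1]\times[-0.1,0.1]$ and $h(p)=\arg(1+ip)-\pi/6$, which lies in the interior of $\Theta$. The trim inputs are
$$u_1=u_2=\tfrac{\sqrt3}4|1+ip|,\qquad u_3=\tfrac12|1+ip|.$$
They lie in $[0.38,0.78]$. Since $u$ is an analytic function of pitch, force and moment, Assumption 2 holds.

**Proposition 1.** *For this quadrotor there are $c,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$, $0<v\le1$ and $r=\sin vt$, then every global solution with an exact allocator has $\limsup_{t\to\infty}\|e\|\ge c\epsilon v$.*

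*Proof.* Let $E>\limsup\|e\|$ and $\varphi=\theta-\vartheta$. By Lemma 1, $|\varphi|\le1$, and $1/(1+ip)$ is uniformly bounded and Lipschitz. The force constraint gives
$$e^{i\varphi}-1=\frac{i\Delta}{1+ip}.$$
Integrate over a late half-period between extrema of $r$. Substituting (3) and integrating by parts bounds the integral by $CE/v$. Its real and imaginary parts bound $\int(1-\cos\varphi)$ and $|\int\sin\varphi|$. Since $|\varphi-\sin\varphi|\le1-\cos\varphi$, we obtain $|\int\varphi|\le CE/v$.

The moment constraint gives $\varphi=-a\epsilon\dot\theta-\epsilon^2\ddot\theta/k_1$. At the two ends of the half-period, $p$ is within $O(\epsilon)$ of $1$ and of $-1$. For small $\epsilon_0$, the pitch therefore changes by at least $1/2$. As $|\dot\theta|\le B_0$, we get $|\int\varphi|\ge a\epsilon/4$. Hence $E\ge c\epsilon v$. ∎

Now consider the smooth exact allocators of any one design that have $\epsilon\le\epsilon_0$ and keep a fixed ball inside $\mathcal G_v$. By Corollary 2 and Proposition 1, their worst-case ultimate error is at least $cv^2$. For small $v$, the cost (6) with $\ell=\epsilon=Cv$ attains this order on the ball of Theorem 3. With $\ell=\ell_0$, the same formula makes the error arbitrarily small.

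## VII. Conclusion

For the plants (1) with bounded inputs and a necessary virtual input, time-scale separation cannot be increased without limit under a tame cost that ignores state and time. One slow, smooth reference makes the feasible initial set shrink to volume zero under every tuning. For smooth exact allocation with $d=2$ and a regular trim, the smallest usable $\epsilon$ has the order of the reference rate. An angular-rate term in the cost removes this restriction.

Our volume bounds do not exclude tracking from a specially prepared initial state, and we do not claim that the threshold is sharp for $d\ge3$. The positive results assume an exact model. Open directions include combining the cost (6) with parameter adaptation, and determining how much aerodynamic damping can replace its rate term.

## References

[1] D. M. Cherenson and D. Panagou, "Adaptive control allocation for underactuated time-scale separated non-affine systems," arXiv:2510.07507, 2025.

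[2] A. Mancinelli, B. D. W. Remes, G. C. H. E. de Croon, and E. J. J. Smeur, "Unified incremental nonlinear controller for the transition control of a hybrid dual-axis tilting rotor quad-plane," arXiv:2311.09185, 2023.

[3] J. Tjønnås and T. A. Johansen, "Adaptive control allocation," *Automatica*, vol. 44, 2008.

[4] P. V. Kokotović and R. Marino, "On vanishing stability regions in nonlinear systems with high-gain feedback," *IEEE Trans. Automat. Control*, vol. 31, 1986.

[5] G. Shi and A. Saberi, "On the input-to-state stability (ISS) of a double integrator with saturated linear control laws," *Proc. American Control Conf.*, 2002.

[6] A. Franchi and B. Bazzana, "Emergent underactuation in fully actuated multirotors by minimizing a homogeneous allocation cost," arXiv:2610.04726, 2026.

[7] A. Franchi and M. Mizzoni, "Differential realizability of multirotor control allocation at propeller reversals: Redundancy is necessary and the pseudoinverse fails," arXiv:2609.13588, 2026.

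[8] C. Lobry, "Controllability of nonlinear systems on compact manifolds," *SIAM J. Control*, vol. 12, 1974.

[9] D. Burago, S. Ivanov, and A. Novikov, "A survival guide for feeble fish," arXiv:1605.01702, 2016.

[10] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, 1994.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[12] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[13] F. Bouchut, "Renormalized solutions to the Vlasov equation with coefficients of bounded variation," *Arch. Ration. Mech. Anal.*, vol. 157, 2001.

[14] L. Ambrosio, "Transport equation and Cauchy problem for BV vector fields," *Invent. Math.*, vol. 158, 2004.

[15] G. Crippa and C. De Lellis, "Estimates and regularity results for the DiPerna–Lions flow," *J. Reine Angew. Math.*, vol. 616, 2008.

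[16] N. Champagnat and P.-E. Jabin, "Well posedness in any dimension for Hamiltonian flows with non BV force terms," *Comm. Partial Differential Equations*, vol. 35, 2010.
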